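# Inferences and Explanations in Definite Probabilistic Logic Programs with Fixed Rules: A Trichotomy for MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a function-free, range-restricted definite program and a goal atom, and take as input independent probabilistic facts with rational probabilities. We show that maximum a posteriori (MAP) explanation over these facts, with evidence on the goal, is in P, NP-complete or NP<sup>PP</sup>-complete, depending on the program. In the first two cases the probability of the goal is computable in polynomial time. In the third, comparing it with a threshold is PP-complete. The classification covers recursive programs and all arities, and its reductions are many-one. Most probable explanations (MPE) behave differently: if P ≠ NP, some fixed program has an MPE problem that is neither in P nor NP-complete.

## 1 Introduction

This paper determines which definite probabilistic logic programs make explanation hard. We work with Sato's distribution semantics [19], and with the common situation in which the rules are written once while the probabilistic facts change.

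Three computations are of interest: finding the probability of a goal (inference), the most probable total choice that derives it (MPE), and the most probable values of some selected facts given evidence (MAP). Cozman and Mauá [4] classified these problems when the program is part of the input; see also [16]. They found MAP to be NP<sup>PP</sup>-complete in every language they examined, as it is for Bayesian networks [18]. They closed by asking about fixed programs, in analogy with data complexity.

We settle the data complexity of inference and MAP for every definite program, when the evidence concerns a fixed goal and the explanation ranges over probabilistic facts. Table 1 summarizes the result. For MPE we show that there is no dichotomy between P and NP-completeness, unless P = NP.

| Program and goal | Example | Inference | MAP |
|---|---|---|---|
| Atomic | q :- r(X), s(Y). | in P | in P |
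| Safe, not atomic | q :- r(X), s(X,Y). | in P | NP-complete |
| All others | q :- r(X), s(X,Y), t(Y). | PP-complete | NP<sup>PP</sup>-complete |

**Table 1.** Complexity for a fixed definite program, under many-one reductions. The classes of programs are defined in Section 3.

The closest earlier results concern inference. Dalvi and Suciu [5] proved that it takes polynomial time or is #P-hard for each union of conjunctive queries; see also Kenig and Suciu [13]. Amarilli and Ceylan [1] extended this to queries closed under homomorphisms, for predicates of arity at most two. These theorems use Turing reductions and do not address MAP. Ceylan, Borgwardt and Lukasiewicz [3] studied related explanation problems for database query languages.

Our proofs do not rely on those dichotomies, and they yield the inference dichotomy in all arities along the way. MAP brings two further difficulties. The reduction must produce a single instance, so it cannot interpolate between oracle answers. Moreover, the hard part of a probability may be hidden under much larger easy terms, which also depend on the explanation.

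Sections 2 and 3 give the background and define the classes in Table 1. Section 4 contains the results and proofs, and Section 5 discusses what remains open.

## 2 Background

We assume the basic notions of logic programming [6]. A *definite program* is a finite set of rules without negation, disjunction or function symbols. Rules are *range-restricted*: each variable in a head occurs in the body. We fix finitely many *input predicates*, of any arities, and an infinite supply of constants. A *fact* is a ground atom with an input predicate, and a *world* is a finite set of facts.

Let $C$ be a finite set of constants. The following notions are taken *over* $C$.

- A constant outside $C$ is *free*. A fact without free constants is *rigid*.
- A *renaming* is a permutation of finitely many free constants. Two facts have the same *shape* if a renaming takes one to the other. There are finitely many shapes.
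- A *$C$-map* is a function on constants that fixes each element of $C$ and takes free constants to free constants. We write $I\to_C J$ if some $C$-map takes $I$ into $J$.
- The sum $I\oplus_C J$ is the union of $I$ and $J$, renamed so that they share no free constant.
- A nonempty world is *connected* if any two of its facts are joined by a sequence of its facts in which consecutive ones share a free constant.

We omit $C$ when it is clear. We write $[\cdot]$ for indicators, and $\pm\delta$ for a quantity of absolute value at most $\delta$.

We use the classes P, NP, PP and NP<sup>PP</sup>. The class GapP consists of the differences of #P functions. It is closed under multiplication by polynomial-time integer functions and under sums over strings of polynomial length. A language is in PP exactly when it has the form $\{\omega:F(\omega)>0\}$ with $F$ in GapP [8]. The problem E-MAJSAT asks, for a formula $\varphi(x,x')$, whether for some $x$ more than half of the assignments to $x'$ satisfy $\varphi$. It is NP<sup>PP</sup>-complete [15]. Subset Sum is NP-complete [12].

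## 3 Probabilistic logic programming

A *probabilistic fact* $\alpha::f$ consists of a fact $f$ and a rational $\alpha\in[0,1]$, written in binary. A list $\mathbf{PF}$ of distinct probabilistic facts defines a distribution $\mathbb P$ on worlds, in which each $f$ is present independently with probability $\alpha$.

A definite program $\mathbf P$ and a ground atom $q$, the *goal*, define a Boolean function $Q$ on worlds: $Q(W)$ holds when $q$ is derivable from $\mathbf P\cup W$. We then call $W$ a *model* of $Q$. Let $C$ be the set of constants in $\mathbf P$ and $q$. Since $C$-maps preserve derivations,

$$Q(I)\ \text{ and }\ I\to_C J\quad\text{imply}\quad Q(J).\tag{1}$$

Our lower bounds use nothing else about $Q$. For the sake of induction, a *query over $C$* is any Boolean function that satisfies (1) on the finite subsets of a *universe* $U$, a set of facts closed under renamings. The universe of a program's query is the set of all facts. A query over $C$ is also a query over any finite superset of $C$. Its *width* is the largest number of free constants in a fact of $U$.

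A query is *atomic* if its value depends only on which shapes occur in the world. It is *bounded* by $s\ge1$ if its inclusion-minimal models have at most $s$ facts. It is *connected* if it is bounded and its minimal models are connected. For instance, the program

reach(X) :- source(X).  reach(Y) :- reach(X), edge(X,Y).  q :- reach(X), target(X).

has an unbounded query. Bounded queries admit two decompositions, which are semantic versions of the inclusion–exclusion and separator rules of Dalvi and Suciu [5].

**Types.** Let $Q$ be bounded by $s$. The *type* $\mathrm{tp}(W)$ is the set of connected worlds $J\subseteq U$, taken up to renaming, with $|J|\le s$ and $J\to W$. There are finitely many types, and $\mathrm{tp}(I\oplus J)=\mathrm{tp}(I)\cup\mathrm{tp}(J)$. If $I$ is a model and $\mathrm{tp}(I)\subseteq\mathrm{tp}(J)$, then $J$ is a model: map the components of a minimal model one at a time. So each type is a *model type* or a *non-model type*. Möbius inversion gives unique integers $w_\sigma$, indexed by types, with

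$$[\neg Q(W)]=\sum_\sigma w_\sigma\,[\mathrm{tp}(W)\subseteq\sigma].\tag{2}$$

We have $w_\sigma=0$ for model types and $w_\sigma=1$ for maximal non-model types. Let $Q_\sigma(W)$ hold when $\mathrm{tp}(W)\not\subseteq\sigma$. This query is connected and bounded by $s$.

**Classes.** Let $Q$ be connected. Link two facts of $U$ when some minimal model contains both, and call the resulting components *classes*. Then $Q(W)$ holds exactly when $Q(W\cap K)$ holds for some class $K$. The *core* of a class is the set of free constants common to all its facts. A rigid fact is a class by itself. Any other class with empty core is *wide*.

The next lemma is the usual argument for least supports [9].

**Lemma 1.** *A class $K$ with core $S$ is closed under renamings over $C\cup S$.*

*Proof.* Renamings permute the classes, so a renaming that fixes a fact of $K$ preserves $K$. Take distinct $a,b\notin C\cup S$. Choose facts of $K$ that omit $a$ and $b$ respectively, and a further free constant $c$ that occurs in neither. The transpositions $(a\,c)$ and $(b\,c)$ preserve $K$. Hence so does $(a\,b)=(a\,c)(b\,c)(a\,c)$, and such transpositions generate the renamings over $C\cup S$. □

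If $S\neq\emptyset$, the restriction $Q|K$ is therefore a bounded query over $C\cup S$, of smaller width. We can thus define two notions by induction on width, using the same $s$ throughout.

- A connected query is *separable* if it has no wide class, and $Q|K$ is safe for every class $K$ with nonempty core.
- A bounded query is *safe* if $Q_\sigma$ is separable whenever $w_\sigma\ne0$.

For a program's query we use the least bound $s$. Unbounded queries are not safe. By Theorem 1 below, this notion agrees with that of [5] on unions of conjunctive queries, unless P = PP.

## 4 Complexity results

The program and the goal are fixed, and $\gamma$ is always a rational number.

In *inference*, the **input** is $\mathbf{PF}$ and $\gamma$. The **output** is whether $\mathbb P(q)>\gamma$.

In *MAP*, the **input** is $\mathbf{PF}$, a set $\mathbf M$ of its facts, evidence $\mathbf E$ equal to $\emptyset$, $\{q\}$ or $\{\neg q\}$, and $\gamma$. The **output** is whether some truth assignment $m$ to $\mathbf M$ has $\mathbb P(m\mid\mathbf E)>\gamma$. The input is rejected if $\mathbb P(\mathbf E)=0$.

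In *MPE*, the **input** is $\mathbf{PF}$ and $\gamma$. The **output** is whether some model $W$ of $Q$ has $\mathbb P(W)>\gamma$.

**Theorem 1.** *Let $Q$ be the query of a definite program and a goal.*

*(a) If $Q$ is atomic, then inference and MAP are in* P.

*(b) If $Q$ is safe and not atomic, then inference is in* P *and MAP is* NP-*complete.*

*(c) Otherwise, inference is* PP-*complete and MAP is* NP<sup>PP</sup>-*complete.*

*Completeness is under many-one reductions. Hardness of MAP holds with evidence $\{q\}$.*

Section 4.1 proves (a) and (b). Section 4.2 derives the hardness in (c) from the ability to simulate a system of Boolean spins. Sections 4.3 and 4.4 show that every query that is not safe has this ability. Objects that depend only on $Q$ are built into the algorithms.

### 4.1 Safe and atomic queries

Suppose $\mathbf{PF}$ has designated facts $h_1,\dots,h_n$. For $m\in\{0,1\}^n$, let $\mathbb P_m$ be the distribution in which $h_i$ has probability $m_i$, and let $|m|=\sum_i m_i$. For a finite $\Lambda\subseteq[0,1]$, a *$\Lambda$-sum* is a function $j\mapsto\sum_{a\in\Lambda}c_aa^j$ with real coefficients, where $0^0=1$.

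A *pattern* over a finite $A\supseteq C$ is a list $N$ of probabilistic facts with a designated fact $h$ that is not rigid over $A$. Let $N_i$ list the facts of $\mathbf{PF}$ that share with $h_i$ a constant outside $A$. The $h_i$ *follow* the pattern if the $N_i$ are pairwise disjoint and each $(N_i,h_i)$ is a renaming of $(N,h)$ over $A$.

The second part of the next lemma will control the easy terms in the hardness proof.

**Lemma 2.** *Let $Q$ be safe or separable. Then $\mathbb P(Q)$ is computable in polynomial time. Moreover, for each pattern there is a finite $\Lambda\subseteq[0,1]$ with this property: whenever the $h_i$ follow the pattern, $\mathbb P_m(\neg Q)$ is a $\Lambda$-sum of $|m|$.*

*Proof.* We follow the inductive definition. For safe $Q$, equation (2) gives $\mathbb P(\neg Q)=\sum_\sigma w_\sigma\mathbb P(\neg Q_\sigma)$. For separable $Q$, independence gives
$$\mathbb P(\neg Q)=\prod_K\mathbb P(\neg Q(W\cap K)).$$
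Each factor concerns a single rigid fact or a safe query of smaller width. Up to renaming there are finitely many classes and finitely many pairs of facts, so the input can be sorted into classes by table lookup. The recursion has bounded depth and takes polynomial time.

For the second claim, sums and products of a bounded number of $\Lambda$-sums have the same form, for a larger fixed $\Lambda$. It remains to examine the product over classes.

Finitely many classes have their core inside $A$. By Lemma 1, each contains all the $h_i$ or none of them. In the first case the $h_i$ follow the pattern $(N\cap K,h)$ in $\mathbf{PF}\cap K$, and induction applies. In the second case the factor is constant.

Among the other classes, only those that contain some $h_i$ give nonconstant factors. Such a class meets $\mathbf{PF}$ only inside $N_i$. Its factor is thus a number $z_{m_i}$, where $z_0\ge z_1$ depend only on $Q$ and the pattern. These classes are distinct for distinct $i$. Their product is $z_0^{n-|m|}z_1^{|m|}$, which has the required form. □

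**Lemma 3.** *If the query $Q$ of a program is atomic, then inference and MAP are in* P. *Otherwise MAP with evidence $\{q\}$ is* NP-*hard.*

*Proof.* Let $Q$ be atomic. For inference, sum over the possible sets of shapes present. For MAP, $\mathbb P(\mathbf E\mid m)$ depends only on the set of shapes of the true facts in $m$. For each such set, maximize $\mathbb P(m)$ one shape at a time. To force a shape to occur, try each of its facts in $\mathbf M$ as a true one and give the others their more probable values.

Now let $Q$ not be atomic. Write $\hat I$ for the sum of the single facts of a world $I$. Then $\hat I\to I$, and $Q(\hat I)$ depends only on the shapes in $I$. So some model $I$ has a non-model $\hat I$.

Choose a non-model $X$ with $\hat I\to X$, and $J\subseteq I$ with $Q(X\oplus J)$, so that $|J|$ is least. Every single fact of $I$ maps into $X$. Hence $J$ has no rigid fact and has two distinct facts $h,g$. Applying minimality twice shows that $X\oplus(J-h)\oplus(J-g)$ is a non-model.

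Take the sum of $X$ and $n$ copies of $J$, with all facts certain except the copies $h_i,g_i$. By (1), $Q$ holds exactly when $h_i$ and $g_i$ are both present for some $i$.

Given a Subset Sum instance with $0<a_i\le b$ and target $b$, choose rationals $x_i\in(0,1)$ within $1/(16nb)$ of $2^{-a_i/b}$. Give $g_i$ probability $1-x_i$ and $h_i$ probability $x_i/(1+x_i)$, and let $\mathbf M=\{h_1,\dots,h_n\}$. With $x=\prod_i x_i^{m_i}$,
$$\mathbb P(m,q)=\Bigl(\tfrac14-(x-\tfrac12)^2\Bigr)\prod_i(1+x_i)^{-1}.$$
If $\sum_i a_im_i=b$, then $|x-\frac12|\le1/(16b)$. Otherwise $|x-\frac12|\ge3/(16b)$. Since $\mathbb P(q)$ is positive and easily computed, we can compute a threshold that separates the two cases. □

### 4.2 From spin systems to inference and MAP

Fix nonnegative, nonsingular rational $2\times2$ matrices $Y$ and $B$, indexed by $\{0,1\}$. We require that $Y$ have at most one zero entry and that $B(1,\cdot)\le B(0,\cdot)$.

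A *spin system* is a bipartite multigraph with positive rational vertex weights $\lambda_v$ and distinct right vertices $v_1,\dots,v_n$, its *ports*. For $m\in\{0,1\}^n$ put
$$Z(m)=\sum_{x\in\{0,1\}^V}\ \prod_v\lambda_v^{x_v}\prod_{uv}Y(x_u,x_v)\prod_iB(m_i,x_{v_i}).$$

A query *simulates spin systems* if there are such $Y,B$, a finite $\Lambda\subseteq[0,1]$, a fixed sign, and an algorithm as follows. The algorithm receives a spin system and a rational $\delta>0$ in binary. In polynomial time it outputs $\mathbf{PF}$ with facts $h_1,\dots,h_n$, a nonzero rational $\Theta$ of the fixed sign, and the rational values $e(0),\dots,e(n)$ of a $\Lambda$-sum, such that for all $m$

$$\mathbb P_m(\neg Q)=e(|m|)+\Theta\,(Z(m)\pm\delta).\tag{3}$$

Such a query can carry any GapP function in the low-order digits of its probability. Placing a hard count on top of a known total is also the idea of the monotone counting reduction in [11], which is used in [4]. Step 1 below uses standard gadgets [7, 10].

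**Lemma 4.** *If $Q$ simulates spin systems, there is a finite $\Lambda\subseteq[0,1]$ with the following property. Let $F(\omega,m)$ be a* GapP *function, where $m\in\{0,1\}^n$ and $n$ is polynomially bounded and polynomial-time computable from $\omega$. From $\omega$ one can compute in polynomial time $\mathbf{PF}$, facts $h_1,\dots,h_n$, a rational $\kappa>0$ and the values of a $\Lambda$-sum $y$, such that for all $m$*
$$\mathbb P_m(Q)=y(|m|)+\kappa F(\omega,m)\pm\kappa .$$

*Proof. Step 1: networks.* A *network* has Boolean variables $u$ with nonnegative rational weights $\lambda_u$, and constraints of the form $u\le u'$. An assignment has weight $\prod_u\lambda_u^u$. If the network has ports $z_1,\dots,z_n$, define $Z(m)$ by summing the weight times $\prod_iB(m_i,z_i)$ over its solutions. We show that (3) extends to networks.

Exchanging the spin values on one side inverts weights, rescales $Z$ and possibly swaps the columns of $B$. So we may assume
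$$Y(x,x')=c_0\,c_1^{x}\,c_2^{x'}\,\theta^{x(1-x')},\qquad c_0,c_1,c_2>0,\quad 0\le\theta<1.$$
The factors $c_0,c_1,c_2$ can be absorbed into the weights and $\Theta$. Zero weights in a network can be replaced by tiny ones.

Represent $u$ by a left vertex $u_L$ of weight $T\lambda_u$ and a right vertex $u_R$ of weight $1/T$. Put $d$ parallel edges from $u_L$ to $u_R$, and from $u_L$ to $u'_R$ for each constraint $u\le u'$. Assignments that give some edge the spins $(1,0)$ are damped by $\theta^d$. Among the others, those with some $u_L\ne u_R$ are damped by $1/T$. The remaining ones are the solutions of the network, with their correct weights. A large $T$ with polynomially many bits, and then a polynomially large $d$, give the required precision.

*Step 2: signed sums.* Let $f(x)$, for $x\in\{0,1\}^n$, be a GapP function, with $\omega$ understood. It is the difference of the numbers of extensions of $x$ that satisfy two CNF formulas. By introducing a complement for each variable, we may assume that each clause is all positive or all negative.

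Give each clause a new variable $t$. For a negative clause, impose $t\le u$ for each of its variables $u$, and attach the factor $\xi^t$. For a positive clause, impose $u\le t$ and attach $\xi^{1-t}$. Summing over $t$ gives $1+\xi[\text{the clause fails}]$.

The number of satisfying extensions is thus the value at $\xi=-1$ of a polynomial whose degree is at most the number of clauses. Interpolating from positive integers $\xi$, we compute an expression
$$f(x)=\sum_j\alpha_jN_j(x).$$
Here the $\alpha_j$ are rational, and $N_j(x)$ is the total weight of the solutions of a network that extend $x$. The variables in $x$ have weight one.

*Step 3: removing signs.* Order the constraints of a network $N$. An assignment that is not a solution has a first violated constraint $u\le u'$. For each constraint, form the network that keeps only the earlier constraints and *pins* $u=1$ and $u'=0$. The values of these networks at $x$, together with $N(x)$, add up to the total weight of all extensions of $x$. That total is known and does not depend on $x$. Applying this to each term with $\alpha_j<0$, we obtain
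$$f(x)+c=\sum_j\alpha_jN_j(x),\qquad \alpha_j>0,$$
where $c$ is known and the networks may have pins.

*Step 4: one network.* Take ports $z_1,\dots,z_n$ of weight one. For each $j$, add a private copy of $N_j$, with its own variables $x_i$, and a switch $t_j$ of weight $\varepsilon\alpha_j$. Impose $x_i\le z_i$, and $u\le t_j$ for every variable $u$ of the copy. Replace a pin $u=1$ by $t_j\le u$, and a pin $u=0$ by weight zero.

Given $z$, copy $j$ contributes the factor $1+\varepsilon\alpha_j\sum_{x\le z}N_j(x)$. Put $B'(\mu,x)=\sum_{z\ge x}B(\mu,z)$, which is again nonsingular. Expanding the product over $j$ gives
$$Z(m)=\prod_iB'(m_i,0)+\varepsilon\sum_x(f(x)+c)\prod_iB'(m_i,x_i)\pm\varepsilon^2\Gamma$$
for $\varepsilon\le1$. Here $\Gamma\ge1$ is computable in polynomial time and independent of $\varepsilon$. The terms without $f$ are multiples of $a^{|m|}$ for two fixed numbers $a\in[0,1]$, because $B(1,\cdot)\le B(0,\cdot)$.

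Let $D$ be a positive integer such that $DB'^{-1}$ is integral. Choose the GapP function
$$f(x)=-\operatorname{sgn}(\Theta)\sum_mF(\omega,m)\prod_i(DB'^{-1})(x_i,m_i).$$
The term with $f$ is then $-\operatorname{sgn}(\Theta)\,\varepsilon D^nF(\omega,m)$. Apply (3) with $\varepsilon=1/(2\Gamma)$ and $\delta=\varepsilon/2$, and take $\kappa=|\Theta|\varepsilon D^n$. □

For MAP, the term $y(|m|)$ may be far larger than $\kappa F$. We choose the prior so that $y$ favours one value of $|m|$. This leaves exponentially many tied explanations, among which $F$ decides.

**Lemma 5.** *If $Q$ simulates spin systems, then inference is* PP-*hard and MAP with evidence $\{q\}$ is* NP<sup>PP</sup>-*hard, under many-one reductions.*

*Proof.* For inference, let $\{\omega:F(\omega)>0\}$ be a language in PP. Apply Lemma 4 to $4F-2$ with $n=0$, and take $\gamma=y(0)$.

For MAP, take an E-MAJSAT formula $\varphi(x,x')$ with $\ell\ge1$ variables in $x'$. Let $N(x)$ count the satisfying $x'$. Choose $r$ at least two more than the length of $x$, and larger than a constant that depends on $Q$. Put $n=4r$ and $T=4^n$.

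In $m\in\{0,1\}^n$, let $x(m)$ be the initial bits, read as a value of $x$, and let $m',m''$ be the next two bits. For $r\le k\le3r$ define
$$F_k(m)=T\,\bigl(2^\ell+N(x(m))\bigr)\,(m'-m'')\,[\,|m|=k\,].$$
We apply Lemma 4 once, with $2r+1$ additional designated facts. Exactly one of these will be made certain, and the others absent, to select $k$. The number of true additional facts does not depend on $k$. So we obtain a single $\Lambda$-sum $y$ such that, for each choice of $k$,
$$\mathbb P_m(q)=y(|m|)+\kappa F_k(m)\pm\kappa .$$

The function $F_k$ sums to zero on each slice $|m|=j$. So $y(j)$ is within $\kappa$ of the average of $\mathbb P_m(q)$ on that slice, and these averages are nondecreasing by (1). Therefore
$$-\kappa\le y(j)\le1+\kappa,\qquad y(i)\le y(j)+2\kappa\quad(i\le j).\tag{4}$$
For $r\le k\le3r$, every $x$ occurs on slice $k$ with both signs of $m'-m''$. As probabilities are nonnegative,
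$$y(k)\ge\kappa(T2^\ell-1)\ge\kappa T2^{\ell-1}.\tag{5}$$

*Choosing $k$.* Assume $1\in\Lambda$, write $y(j)=\sum_ac_aa^j$, and put $v(j)=y(n)-y(j)$. By (4), the numbers $y(r+i)-y(r)$, for $0\le i<|\Lambda|$, have absolute value at most $v(r)+4\kappa$. Inverting a fixed Vandermonde matrix bounds each $|c_aa^r|$ with $a<1$ by a constant times $v(r)+4\kappa$. Since $v(2r)=\sum_{a<1}c_aa^r(a^{3r}-a^r)$ and $r$ is large,
$$v(2r)\le v(r)/4+\kappa .$$

Put $\beta=\max(v(r),0)/(4r)$ and $g(j)=v(j)+\beta j$. Then $g(2r)\le3r\beta+\kappa$. By (4), $g(j)\ge3r\beta-4\kappa$ both for $j\le r$ and for $j\ge3r$. Let $k$ minimize $g$ on $\{r,\dots,3r\}$. It follows that
$$y(j)\le y(k)+\beta(j-k)+5\kappa\qquad(0\le j\le n).\tag{6}$$

*Choosing the prior.* Taking $j=0$ in (6), and using (4) and (5), gives $\beta/y(k)\le2/r$. For $\lambda=\exp(-\beta/y(k))$ we thus have $\lambda^{j-k}\le \exp(6)$ for all $j$. By (6) and $1+t\le\exp(t)$,
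$$\lambda^{j-k}y(j)\le y(k)+O(\kappa).$$
These bounds persist, up to constants, when we replace $\lambda$ by a rational approximation in $[1/2,1]$ with polynomially many bits.

Let $\mathbf M$ consist of the $n$ facts assigned by $m$, each with probability $\lambda/(1+\lambda)$. Then $\mathbb P(m)=\pi\lambda^{|m|-k}$, where $\pi\ge3^{-n}$. Hence
$$\max_m\mathbb P(m,q)/\pi=y(k)+\kappa T\bigl(2^\ell+\max_xN(x)\bigr)\pm O(\kappa).$$
The number $\tau=y(k)+\kappa T(2^\ell+2^{\ell-1}+\frac12)$ separates positive from negative instances, with margin $\kappa T/2-O(\kappa)$.

*Conditioning.* Since $F_k$ sums to zero on each slice, $\mathbb P(q)=p\pm\kappa$, where $p=\sum_j\mathbb P(|m|=j)\,y(j)$ is known. Slice $k$ alone gives $\mathbb P(q)\ge\pi(y(k)-\kappa)$. So (5) yields $p\ge\pi y(k)/2$ and $\tau\le5y(k)$.

Take $\gamma=\pi\tau/p$. Then $\mathbb P(m\mid q)>\gamma$ exactly when $\mathbb P(m,q)/\pi$ exceeds
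$$\tau\,\mathbb P(q)/p=\tau\pm10\cdot3^n\kappa .$$
This error is smaller than the margin. □

### 4.3 Unbounded queries

In this subsection the universe consists of all facts. A *split* of a world $I$ consists of a finite $A\supseteq C$ and a division of the constants of $I$ outside $A$ into left and right ones. It partitions $I$ into four parts: facts $I_0$ that are rigid over $A$, facts $I_L$ and $I_R$ whose free constants are all left or all right, and *crossing* facts $I_\times$. The split is a *bridge* if $I$ is a model and
$$(I\setminus I_R)\oplus_A(I\setminus I_L)$$
is not. This adapts the tight edges of Amarilli and Ceylan [1] to any arity.

**Lemma 6.** *A query without a bridge is bounded.*

*Proof.* Write $J\Rightarrow_AJ'$ if $Q(X\oplus_AJ)$ implies $Q(X\oplus_AJ')$ for every world $X$. This relation is transitive and is preserved by adding a summand to both sides. It follows from $J\to_AJ'$, and from $J\Rightarrow_{A'}J'$ for any $A'\supseteq A$.

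If $f,g\in J$ have nonempty, disjoint sets of free constants over $A$, then
$$J\Rightarrow_A(J-f)\oplus_A(J-g).\tag{7}$$
To see this, split $X\oplus_AJ$ by adding the constants of $X$ to $A$, putting the free constants of $f$ on the left, and putting the rest on the right. This split is not a bridge.

Now work over a fixed $A$. Let $J_a$ be the set of facts of $J$ that contain $a$. Let $\mathrm{St}(J)$ be the sum of the rigid part of $J$ and of all $J_a$ with $a$ free. Call a world *rooted* if its non-rigid facts all share a free constant. If $J'\to J$, then $\mathrm{St}(J')\to\mathrm{St}(J)$. If in addition $J'$ is rooted, then $J'\to\mathrm{St}(J)$.

Call two facts *incomparable* if each has a free constant that the other lacks. We claim that for incomparable $f,g\in J$,
$$J\Rightarrow(J-f)\oplus(J-g)\oplus\mathrm{St}(J).\tag{8}$$
We use induction on the size $k$ of the set $S$ of free constants shared by $f$ and $g$. For $k=0$ use (7). For $k>0$, applying (7) over $A\cup S$ gives
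$$J\Rightarrow J':=(J-f)\oplus_{A\cup S}(J-g),\qquad J'\to J.$$
Apply the inductive hypothesis repeatedly, starting from $J'$. Each application replaces a subworld of $J'$ by two smaller ones and a summand that maps into $\mathrm{St}(J)$. We end with subworlds $J''$ in which any two incomparable facts share at least $k$ free constants.

Call a fact of $J'$ *private* if it has a free constant outside $S$. Facts that are not private belong to both summands of $J'$. So if all private facts of $J''$ come from one summand, then $J''$ maps into $J-f$ or $J-g$.

Otherwise, private facts of $J''$ from different summands are incomparable and share only constants of $S$. Hence every private fact of $J''$ contains $S$. The sets of free constants of its other facts lie in $S$. They form a chain, because two incomparable subsets of $S$ share fewer than $k$ elements. So $J''$ is rooted and maps into $\mathrm{St}(J)$. This proves (8).

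A world without incomparable facts is rooted. Repeated use of (8) therefore gives $J\Rightarrow\mathrm{St}(J)$.

Finally, we show that each $J$ has a world $J^*$ with $J\Rightarrow_AJ^*\to_AJ$, of size bounded in terms of $|A|$ and the largest number of free constants in a fact of $J$. We use induction on that number. The rigid part of $J$ has bounded size. Each summand $J_a$ of $\mathrm{St}(J)$ has fewer free constants per fact over $A\cup\{a\}$, so we can replace it by $J_a^*$. There are boundedly many such summands up to renaming, and duplicates can be folded together. This gives $J^*$.

Taking $A=C$, every model $J$ contains an image of the model $J^*$, which has bounded size. □

The two cases in the next proof, and the use of a minimal bridge, follow the strategy of [1].

**Lemma 7.** *A query with a bridge simulates spin systems.*

*Proof.* Choose a bridge with $|I_\times|$ least. There is a crossing fact, since otherwise the sum in the definition is a renaming of $I$. We first arrange that, for some $f\in I_L$ and $g\in I_R$,
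$$(I-g)\oplus_A(I-f)\ \text{ is a non-model.}\tag{9}$$
For $L\subseteq I_L$ and $R\subseteq I_R$, put $I[L,R]=I_0\cup L\cup I_\times\cup R$. Take a maximal family of pairs $(L,R)$ that contains $(I_L,\emptyset)$ and $(\emptyset,I_R)$ and whose worlds have a non-model sum $X$. The family is closed under shrinking $L$ and $R$, and it omits $(I_L,I_R)$.

Let $(L,R)$ be a minimal omitted pair; both its sets are nonempty. Replace $I$ by the model $X\oplus_AI[L,R]$, and add the constants of $X$ to $A$. The number of crossing facts is unchanged. For any $f\in L$ and $g\in R$, the world in (9) maps into $X$, as required.

Encode a bipartite graph with some *marked* vertices as a world, as follows. Include $I_0$. Give each left vertex its own copy of the left constants and of $I_L$, omitting $f$ unless the vertex is marked. Treat right vertices likewise, using $I_R$ and $g$. Put a copy of $I_\times$ on each edge. Graph homomorphisms that preserve sides and marks induce $C$-maps.

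For odd $d$, let $P_d$ be the path of length $d$ with just its two ends marked. Then $P_1$ is a model and $P_{d+2}\to P_d$.

*Case 1: there is a largest $d$ such that $P_d$ is a model.* Subdivide each edge of a bipartite graph into a path of length $d$, with unmarked inner vertices. If two marked vertices were adjacent, the result is a model.

If not, each left mark is at distance at least $d+2$ from each right mark. Send each vertex to its distance from the left marks, capped at $d+1$ for left vertices and at $d+2$ for right vertices. This maps the graph into $P_{d+2}$, so it is a non-model.

Now mark each vertex $v$ of a spin system with probability $\lambda_v/(1+\lambda_v)$. Before subdividing, join each port $v_i$ to a new left vertex whose mark is the fact $h_i$. Then (3) holds exactly, with $e=0$, $\Theta=\prod_v(1+\lambda_v)^{-1}$ and $Y=B=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$.

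*Case 2: every $P_d$ is a model.* Fix a crossing fact. Call an edge *weak* if its copy of that fact is missing, and *full* otherwise. We claim that a graph with one left mark and one right mark is a model exactly when a path of full edges joins the marks. Such a path clearly suffices.

Without such a path, separate the vertices reachable by full edges from the left mark from all the others. This maps the graph into a four-cycle $G$ with left vertices $u,v'$ and right vertices $u',v$. Its marks are $u$ and $v$, its full edges are $uu'$ and $v'v$, and its weak edges are $uv$ and $v'u'$.

Suppose $G$ is a model. Split its world with the constants of $u$ on the left, those of $v$ on the right, and all others fixed. There are $|I_\times|-1$ crossing facts, so by minimality this is not a bridge. We get a model in which the edge $uv$ is replaced by two weak edges, from $u$ and from $v$, whose other ends carry no further facts. Folding these onto $uu'$ and $v'v$ shows that $G$ without $uv$ is a model. The same argument removes $v'u'$. What remains is the world in (9), a contradiction.

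Thus $Q$ expresses two-terminal connectivity in any undirected multigraph with independent edges. To encode such a graph, put its vertices on the left and replace each edge by a path of length two, with one random half and one certain half. Mark the source, and attach the right mark to the target by a certain edge.

Given a spin system, keep each of its edges with probability $1/2$. Join each vertex $v$ to the source by an edge that fails with probability $\eta\lambda_v$, and to the target by an edge that fails with probability $\eta$. Let $h_i$ control a further edge from $v_i$ to the source.

If the terminals are disconnected, at least one of the two terminal edges fails at each vertex. Suppose exactly one fails at each vertex, and put $x_v=1$ if it is the source edge. The terminals are then disconnected exactly when all edges between different spins are absent and no $i$ has $m_i=x_{v_i}=1$. Outcomes with a double failure carry an extra factor $\eta$. For a small enough $\eta$ with polynomially many bits, (3) holds with
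$$e=0,\qquad \Theta=\eta^{|V|},\qquad Y=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&0\end{pmatrix}.\qquad\square$$

### 4.4 Bounded queries

The next lemma builds spins out of types. Chains of minimal models, and the link between determinants and factorization used in Step 2, come from [5, 13]. We need a single instance with adjustable positive weights, and we obtain it by isolating pairs of maximal types.

**Lemma 8.** *A connected query with a wide class simulates spin systems, with the $h_i$ following a fixed pattern.*

*Proof.* Let $Q$ be bounded by $s$, and restrict the universe to the wide class. By Lemma 1 this class is closed under renamings. It has no rigid facts.

*Step 1: a long chain.* The class contains two facts of the same shape without a common free constant. They are joined by a sequence of minimal models in which consecutive ones share a fact.

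Take facts $g_0,\dots,g_{s+1}$ of that shape with pairwise disjoint free constants. Join each $g_{i-1}$ to $g_i$ by a copy of the sequence, using fresh constants elsewhere. Let $H$ be the union of these copies, and let $\bar a$ and $\bar b$ be the sets of free constants of $g_0$ and $g_{s+1}$. A connected subworld of $H$ that meets both $\bar a$ and $\bar b$ has more than $s$ facts.

Let $H_a$ and $H_b$ consist of the facts of $H$ whose free constants lie in $\bar a$ and in $\bar b$, respectively. Let $H^\circ$ be the rest.

Viewing $Q$ as a query over $C\cup\bar a$ gives *left types* $\mathrm{tp}_a$. Viewing it over $C\cup\bar b$ gives *right types* $\mathrm{tp}_b$. "Maximal" will mean maximal among non-model types. For each maximal $\sigma$ choose a world $I_\sigma$ of that type, with its free constants fresh. Then a world has type contained in $\sigma$ exactly when its sum with $I_\sigma$ is a non-model.

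For a random $W\subseteq H^\circ$, define
$$\mathcal Y(\rho,\rho')=\mathbb P\bigl(\mathrm{tp}_a(W)\subseteq\rho,\ \mathrm{tp}_b(W)\subseteq\rho'\bigr).$$
Each entry is a multilinear polynomial in the probabilities of the facts. It is positive when these lie in $(0,1)$, since $W$ may be empty.

*Step 2: the chain transmits information.* We claim that $\mathcal Y$, restricted to maximal types, has a $2\times2$ minor that is a nonzero polynomial.

Otherwise, unique factorization gives polynomials $p_\sigma,p'_\tau$ with $\mathcal Y(\sigma,\tau)=p_\sigma p'_\tau$ for all maximal $\sigma,\tau$. By multilinearity, no variable occurs both in some $p_\sigma$ and in some $p'_\tau$. So $H^\circ$ splits into parts $L$ and $R$ that contain the variables of the two families.

No minimal model in $H$ meets both $H_a$ and $H_b$. Hence $W\subseteq H$ is a non-model exactly when $W\setminus H_b$ and $W\setminus H_a$ are non-models. Equivalently, there are maximal $\sigma\supseteq\mathrm{tp}_a(W\cap H_a)$ and $\tau\supseteq\mathrm{tp}_b(W\cap H_b)$ such that $p_\sigma p'_\tau$ is nonzero at the $0/1$ point $W\cap H^\circ$.

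This is the conjunction of a condition on $W\cap(H_a\cup L)$ and a condition on $W\cap(H_b\cup R)$. So every minimal model in $H$ lies within one of these two parts. That contradicts the sequence of minimal models from $g_0$ to $g_{s+1}$.

Fix rational probabilities in $(0,1)$ on $H^\circ$ at which the minor is nonzero.

*Step 3: isolating two types.* We describe the left side; the right side is symmetric. A *pendant* is a list of probabilistic facts that shares only constants of $C\cup\bar a$ with the rest of the construction. Its *profile* $\phi(\rho)$ is the probability that its left type is contained in $\rho$.

Profiles multiply when independent pendants are combined. A fact that is rigid over $C\cup\bar a$ may then be repeated. We merge its occurrences into one, present whenever some occurrence is.

Let $\phi_\sigma$ be the profile of $I_\sigma$ with all probabilities $1/2$. It is positive and monotone. It equals one at $\sigma$ and is smaller at every other non-model type. For a positive vector $\mu$, indexed by the maximal types, give each non-model type $\rho$ the score
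$$\sum_\sigma\mu_\sigma\log\phi_\sigma(\rho).$$
A type that is not maximal never has the top score. Each maximal $\sigma$ alone has the top score when $\mu$ is near the $\sigma$-th unit vector.

Call two maximal types *neighbours* if, for some $\mu$, they are the only types with the top score. The neighbour graph is connected. Indeed, along a generic segment of vectors $\mu$, types that tie for the top score have collinear vectors $(\log\phi_\sigma(\rho))_\sigma$. Three cannot tie in this way, as the middle one could never be on top alone.

By Step 2, two rows of $\mathcal Y$ on maximal types are not proportional. By connectivity, this is true of the rows of two neighbours $\sigma_0,\sigma_1$. The ratio of these rows then differs at two right neighbours $\tau_0,\tau_1$. So the matrix $Y(i,j)=\mathcal Y(\sigma_i,\tau_j)$ is positive and nonsingular.

Perturb the vector $\mu$ for $\sigma_0,\sigma_1$ to rational points on both sides of the tie, and clear denominators. This gives two fixed pendants, or *blocks*. In both profiles, $\sigma_0$ and $\sigma_1$ exceed all other non-model types. One block raises the ratio $\phi(\sigma_1)/\phi(\sigma_0)$ and the other lowers it.

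Given rationals $\lambda,\delta'>0$, add blocks one at a time, always moving the ratio towards $\lambda$. Each block reduces the other non-model types, relative to both $\sigma_0$ and $\sigma_1$, by a fixed factor. After polynomially many steps, stop when the next block would carry the ratio across $\lambda$. Multiply the probabilities in that block by $t\in[0,1]$. Its profile consists of fixed positive polynomials in $t$, so bisection tunes the ratio. In polynomial time we obtain a pendant with
$$\phi(\sigma_1)=\lambda(1\pm\delta')\,\phi(\sigma_0),\qquad\phi(\rho)\le\delta'\phi(\sigma_0)\tag{10}$$
for all other non-model types $\rho$.

*Step 4: ports.* For a subset $X$ of $I_{\sigma_0}$ or $I_{\sigma_1}$, and a random $W\subseteq H^\circ$, put
$$b_X(\rho')=\mathbb P\bigl(\mathrm{tp}_b(X\cup W)\subseteq\rho'\bigr).$$
This is positive at $\tau_0$ and $\tau_1$. Indeed, $W$ may be empty, and the sum of two non-models over $C$ is a non-model because $Q$ is connected.

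No minimal model in $I_{\sigma_i}\cup H^\circ\cup I_{\tau_j}$ meets both $I_{\sigma_i}$ and $I_{\tau_j}$. Hence $b_X(\tau_j)=Y(i,j)$ for $X=I_{\sigma_i}$. The ratio $b_X(\tau_1)/b_X(\tau_0)$ therefore differs between $I_{\sigma_0}$ and $I_{\sigma_1}$.

Build each of these worlds from $\emptyset$, one fact at a time. Some step, from $X$ to $X\cup\{h\}$, changes the ratio. Define $B(0,j)=b_X(\tau_j)$ and $B(1,j)=b_{X\cup\{h\}}(\tau_j)$. This matrix is nonsingular, and $B(1,\cdot)\le B(0,\cdot)$.

*Step 5: assembly.* Given a spin system, give each left vertex a fresh copy of $\bar a$ and each right vertex a fresh copy of $\bar b$; call these copies *bags*. Attach the following pieces, using fresh constants outside the bags:

- at each vertex $v$, a pendant whose profile $\phi_v$ satisfies (10) with $\lambda=\lambda_v$;
- along each edge, a copy of $H^\circ$;
- at each port $v_i$, a copy of $H^\circ\cup X\cup\{h\}$, attached only at $\bar b$, with $X$ certain and $h_i$ the copy of $h$.

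The pieces are independent, and the $h_i$ follow a fixed pattern over $C$.

For a world $W$, let $W_v$ be the sum, over $C$ and the bag of $v$, of the parts of $W$ in the pieces at $v$. Then $W_v\to_CW$. Conversely, a minimal model in $W$ is connected and meets at most one bag, so it has a copy in some $W_v$. Thus $[\neg Q(W)]=\prod_v[\neg Q(W_v)]$.

Apply (2) at each vertex and take expectations. Writing $b_0=b_X$ and $b_1=b_{X\cup\{h\}}$, we get
$$\mathbb P_m(\neg Q)=\sum_{(\rho_v)}\ \prod_vw_{\rho_v}\phi_v(\rho_v)\prod_{uv}\mathcal Y(\rho_u,\rho_v)\prod_ib_{m_i}(\rho_{v_i}).$$
Let $\Theta$ be the product of $\phi_v(\sigma_0)$ over left vertices and $\phi_v(\tau_0)$ over right vertices.

Maximal types have $w=1$. So the terms that use only $\sigma_0,\sigma_1,\tau_0,\tau_1$ sum to $\Theta Z(m)$, up to the errors in (10). Every other nonzero term contains a factor damped by $\delta'$. The total error is at most $\Theta\delta'2^{\mathrm{poly}}$, where the polynomial depends only on the size of the spin system. A small enough $\delta'$ gives (3) with $e=0$. □

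**Lemma 9.** *A bounded query that is not safe simulates spin systems.*

*Proof.* We show by induction that bounded queries that are not safe, and connected queries that are not separable, simulate spin systems with the $h_i$ following a fixed pattern.

Let $Q$ be connected and not separable. If it has a wide class, use Lemma 8. Otherwise some $Q|K$ is not safe, and the simulation for $Q|K$ serves for $Q$.

Let $Q$ be bounded and not safe. Choose $\sigma$ maximal such that $w_\sigma\ne0$ and $Q_\sigma$ is not separable. Take the list $\mathbf{PF}$ produced for $Q_\sigma$. Add, with probability one, a world of type $\sigma$ whose free constants are fresh. This does not affect the pattern. By (2), the new probability of $\neg Q$ is
$$w_\sigma\,\mathbb P_m(\neg Q_\sigma)+\sum_{\tau\supsetneq\sigma}w_\tau\,\mathbb P_m(\neg Q_\tau),$$
where $\mathbb P_m$ refers to the original list. Each $Q_\tau$ in the sum with $w_\tau\neq0$ is separable. By Lemma 2, these terms form a $\Lambda$-sum of $|m|$, for a fixed $\Lambda$, whose values we can compute exactly. Multiply $e$ and $\Theta$ by $w_\sigma$, and add these terms to $e$. □

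*Proof of Theorem 1.* For a fixed program, $Q(W)$ is decidable in polynomial time [6]. So inference is in PP. MAP is in NP<sup>PP</sup>: guess $m$, and compute $\mathbb P(m,\mathbf E)$ and $\mathbb P(\mathbf E)$ with the oracle. If $Q$ is safe, Lemma 2 replaces the oracle. Together with Lemma 3, this proves (a) and (b).

If $Q$ is not safe, it simulates spin systems, by Lemmas 6 and 7 if it is unbounded and by Lemma 9 otherwise. Lemma 5 completes (c). □

Cozman and Mauá [4] bound the complexity of MAP using a theorem of Toda and Watanabe [20]: $\mathrm P^{\mathrm{PP}^{\Sigma_k^{\mathrm P}}}=\mathrm P^{\mathrm{PP}}$ for every $k$. The same argument extends our classification beyond definite programs.

**Corollary 1.** *Let $Q$ be a query on all facts whose value on a world is decidable in the polynomial hierarchy, and read $q$ as the event that $Q$ holds. Then the statements about MAP in Theorem 1 hold. Inference is in* P *in cases (a) and (b), and is* PP-*hard in case (c).*

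*Proof.* Only the upper bounds in (c) used the program. The probabilities needed for MAP are now computable with a $\mathrm{PP}^{\Sigma_k^{\mathrm P}}$ oracle, so MAP is still in NP<sup>PP</sup>. □

An example is entailment of a goal by a range-restricted disjunctive program without negation.

### 4.5 Most probable explanations

MPE for a fixed definite program is in NP. It is a weighted form of the smallest witness problem, studied for path queries in [2]. Discard facts of probability zero, and give a fact of probability $\alpha$ the cost $\max(1,(1-\alpha)/\alpha)$. By monotonicity, MPE reduces to finding a model with the least product of costs. For bounded queries, enumeration does this in polynomial time. With recursion, Ladner's method [14] produces intermediate problems.

**Theorem 2.** *If* P ≠ NP, *there is a definite program with two binary input predicates whose MPE problem is neither in* P *nor* NP-*hard, even under Turing reductions.*

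*Proof.* The input predicates describe directed edges labelled $0$ and $1$. Fix constants $\mathsf s,\mathsf t$. Let $S\subseteq\mathbb N$ be such that $n\in S$ is decidable in time polynomial in $n$. Let $L_S$ consist of the words with length in $S$ that encode a CNF formula, in self-delimiting form, followed by a satisfying assignment.

A world has a *conflict* if two walks from $\mathsf s$ to $\mathsf t$ spell different words. Let $Q_S$ hold if there is a conflict, or if some such walk spells a word of $L_S$. Without a conflict these walks are simple paths, so $Q_S(W)$ depends only on $S\cap[0,|W|]$.

*The program.* Definite rules can define the *useful* edges, those on a walk from $\mathsf s$ to $\mathsf t$. They can also define the pairs $(x,y)$ reached from $\mathsf s$ by walks of equal length. There is a conflict exactly when some such pair has useful edges with different labels leaving $x$ and $y$, or has $x=\mathsf t$ and a useful edge leaving $y$.

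Every polynomial-time language is decided on labelled paths by a definite program [6, 17]. Run the program for $L_S$ on the useful edges, requiring also that $\mathsf t$ be reachable from $\mathsf s$. If it is reachable and there is no conflict, the useful edges contain a path from $\mathsf s$ to $\mathsf t$ and map homomorphically onto it. So the program gives the answer for that path. Hence $Q_S$ is the query of a definite program.

*If $S$ is finite, MPE is in* P. Walks that spell words of $L_S$ have bounded length and can be enumerated. It remains to find a cheapest conflict.

We claim that every conflict contains a simple path from $\mathsf s$ to $\mathsf t$ together with an *ear*: a further path or cycle, with ends on the first path and no edge or inner vertex in common with it. Moreover, the ear either fails to lead forward, or spells a word different from the segment it bypasses.

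If two simple paths spell different words, one of them contains such an ear for the other. Otherwise take a shortest non-simple walk from $\mathsf s$ to $\mathsf t$ and delete its first cycle. What remains is a simple path that meets the cycle. Some ear in that cycle does not lead forward. This proves the claim.

So a cheapest conflict consists of four edge-disjoint walks. Three of them lead from $\mathsf s$ to some $u$, from $u$ to some $u'$, and from $u'$ to $\mathsf t$. The fourth is a nonempty walk from $u'$ to $u$, or a walk from $u$ to $u'$ that spells a different word from the second. Conversely, any four such walks form a conflict, and counting repeated edges only overestimates its cost. For each $u,u'$, the best four walks are found by shortest-path computations. For two walks with different words, use the product graph until the words diverge.

*If $S$ is cofinite, MPE is* NP-*hard.* Take a CNF formula with $n$ variables, padded so that the resulting word length is in $S$. Lay out its encoding as a certain path from $\mathsf s$. Continue to $\mathsf t$ by $n$ pairs of parallel edges, labelled $0$ and $1$, each with probability $1/3$. A world that selects one assignment has probability $(2/9)^n$, and a world with a conflict has at most half that probability. The threshold $\frac34(2/9)^n$ therefore decides satisfiability.

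*Diagonalization.* Enumerate the clocked polynomial-time machines, with and without oracles. Stage $2j$ requires that machine $j$ fail to decide MPE for $Q_S$. Stage $2j+1$ requires that oracle machine $j$ fail to decide SAT using that problem.

Process $n=0,1,2,\dots$, putting $n$ in $S$ exactly when the current stage is even. Then run $n$ steps of an exhaustive search for an input that meets the current requirement, and advance the stage if one is found. This search evaluates only instances with at most $n$ facts, so it needs only $S\cap[0,n]$. Thus $S$ is well defined and decidable in time polynomial in $n$.

If an even stage lasts forever, then $S$ is cofinite and an NP-hard problem is in P. If an odd stage lasts forever, then $S$ is finite and SAT reduces to a problem in P. Both contradict P ≠ NP, so every requirement is met. □

## 5 Conclusion

As Table 1 shows, fixing the rules of a definite program leaves three possibilities for MAP with evidence on the goal. Whenever inference is hard, MAP is as hard as it is for arbitrary Bayesian networks. In particular, the NP<sup>PP</sup>-completeness found in [4] for whole languages holds for each individual program whose recursion cannot be eliminated. MPE has no dichotomy between P and NP-completeness, unless P = NP.

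Our lower bounds use the freedom to choose the probabilities in the input. It remains to classify MAP when these come from a fixed finite set. It also remains to treat evidence and explanations that mention arbitrary derived atoms, and the case where only the evidence $\{\neg q\}$ is allowed. Programs with negation need different methods, since they do not satisfy (1).
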